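# Exact risk and critical depths of normal-compound gamma priors in regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal-compound gamma (NCG) prior builds the variance of each regression coefficient from $N$ nested gamma layers. Deep versions have done well in simulations, but the known contraction rates are the same for every $N$. In this paper, the prediction risk of the posterior mean is determined, with its exact constant, as a function of the depth and the shape parameters. The formula holds for well-separated sparse signals, allows $p\gg n$, and is the same for all designs satisfying a sparse eigenvalue condition. Every added layer lowers its leading term, and the risk of least squares on the true support is attained if and only if $N/\log p\to\infty$. A second critical depth governs the standard errors. The posterior covariance of the regression function agrees with the oracle covariance when $N/(\log p)^3\to\infty$, and for orthogonal designs this condition is necessary. Thus a depth chosen from $p$ alone gives oracle predictions and oracle uncertainty without knowledge of the sparsity.

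## 1 Introduction

Consider the normal linear model
$$
y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}
$$
where $X=(X_1,\dots,X_p)$ is an $n\times p$ design matrix. The true vector $\beta^0$ is supported on an unknown set $S$ of size $s$. An oracle who knows $S$ would predict by $Py$, where $P$ is the projection onto the span of the active columns. This prediction has risk $s\sigma^2$ and covariance $\sigma^2P$.

Many continuous priors have been proposed to imitate this oracle, for example the horseshoe (Carvalho et al., 2010), the generalized beta mixtures (Armagan et al., 2011), the horseshoe+ (Bhadra et al., 2017) and the beta prime prior (Bai and Ghosh, 2021). Alhamzawi and Mohammad (2022) placed such priors in one family, in which each variance is a compound of $N$ gamma distributions. Ten layers predicted better than two in nearly all of their experiments. Their theory gives the same contraction rate at every depth, so it leaves open what the extra layers do and how many should be used.

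The general theory of shrinkage priors has mostly concerned contraction rates and minimax constants (see van der Pas et al., 2017; Song, 2020; Song and Liang, 2023). Two recent papers are closer to our question. Han (2026) compares worst-case risks at the best deterministic global scale, for orthogonal and nearly orthogonal designs, and finds that the horseshoe+ is worse than the horseshoe by a lower-order term. Wakayama (2026) shows for orthogonal designs that the default horseshoe exceeds the oracle risk by an amount of order $s$. He finds the same for products of normal variables with a uniform prior on the number of factors, and he removes the excess by penalizing the hyperprior. Oracle behaviour is also known for suitably calibrated spike-and-slab priors (Castillo et al., 2015), strongly concentrated continuous priors (Song and Liang, 2023) and iterative thresholding (Ndaoud, 2020). None of these results gives the risk of a hierarchy as a function of its depth.

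In this paper, we obtain that function for general correlated designs and locate two critical depths. In Section 2, we present the model and an effective tail index that decreases with $N$. In Section 3, we derive an exact risk identity in which only the active covariates and the global scale appear. In Section 4, we state the risk formula and the critical depths $\log p$ and $(\log p)^3$. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Deep Scale Mixtures of Compound Gamma Distributions

A variable $z\sim\mathcal{CG}(c_1,\dots,c_N,\phi)$ is the first member of a chain of gamma variables with shapes $c_1,\dots,c_N$. The rate of each member is the next member, and the last rate is $\phi$. Equivalently (Alhamzawi and Mohammad, 2022, Proposition 1),
$$
z=\phi^{(-1)^N}\,\frac{G_1G_3\cdots}{G_2G_4\cdots},\qquad G_k\sim\mathcal G(c_k,1)\ \text{independent}.\tag{2}
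$$
We take $N\ge2$ and learn the global scale by giving it one more copy of the same chain:
$$
\beta_j\mid z_0,\dots,z_p\ \overset{\rm ind}{\sim}\ \mathcal N\Big(0,\frac{\sigma^2z_j}{nz_0}\Big),\qquad z_0,\dots,z_p\overset{\rm iid}{\sim}\mathcal{CG}(c_1,\dots,c_N,1).\tag{3}
$$
By exchangeability, the number of prior variances above $\sigma^2/n$ is uniform on $\{0,\dots,p\}$ at every depth. Cadonna et al. (2020) used this calibration for the triple gamma prior. When all shapes equal $1/2$, the depth $N=2$ gives the horseshoe with a half-Cauchy global scale, and $N=4$ gives the local scales of the horseshoe+.

Let $c_*$ be the smallest shape with an even index, and let $\psi$ be the digamma function. With $e_k=(-1)^{k+1}$, the cumulant generating function of $\log z-\mathbb E\log z$ is
$$
\Lambda(\theta)=\sum_{k=1}^N\big\{\log\Gamma(c_k+e_k\theta)-\log\Gamma(c_k)-e_k\theta\psi(c_k)\big\},\qquad 0\le\theta<c_*.\tag{4}
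$$
For $j\in S$ put $\ell_j=\log\{n(\beta_j^0)^2/\sigma^2\}$. When $\ell_j\geq0$, the *effective tail indices* $\theta_0$ and $\theta_j$ are the unique solutions in $(0,c_*)$ of
$$
\theta_0\Lambda'(\theta_0)-\Lambda(\theta_0)=\log\frac ps,\qquad \Lambda'(\theta_j)=\Lambda'(\theta_0)+\ell_j.\tag{5}
$$
These are saddlepoint equations in the sense of Daniels (1954). The usual tail index of $z$ is $c_*$, and repeating layers does not change it. In contrast, $\theta_0$ measures the decay of the tail near its upper $s/p$ quantile.

We write $L=\log p$, and all limits are taken as $p\to\infty$. The notation $a\prec b$ means $a/b\to0$, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**Proposition 1.** *Suppose that the shapes lie in a fixed interval $[c_-,c_+]\subset(0,\infty)$, that $\log(p/s)\asymp L$, and that $0\le\ell_j\lesssim L$. Then, uniformly over $j\in S\cup\{0\}$:*

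1. *$\theta_j\asymp\min\{1,\sqrt{L/N}\}$.*
2. *If $N\prec L$, then $\theta_j=c_*-o(1)$. If $N\succ L$, then $\theta_j\sim\sqrt{2\log(p/s)/v_N}$, where $v_N=\sum_k\psi'(c_k)$.*
3. *Appending a layer of any shape strictly decreases $\theta_j$.*

*Proof.* See the Appendix.

## 3 Posterior Inference and a Risk Identity

As in the theoretical part of Alhamzawi and Mohammad (2022), $\sigma^2$ is known. Let $\mathbb P$ be the law under which $y$ follows (1) with $\beta=\beta^0$ and the parameters are then drawn from their posterior. Define
$$
\hat\mu=\mathbb E(X\beta\mid y),\qquad R=\sigma^{-2}\,\mathbb E\|\hat\mu-X\beta^0\|^2 .
$$
The oracle has risk $s$ in these units. Let $w=\log z_0-\mathbb E\log z$, let $f$ be its prior density, and put $\lambda_f=-f'/f$.

**Proposition 2.** *For every design, every $\beta^0$ and all positive shapes,*
$$
R=\sigma^{-2}\sum_{j\in S}\beta_j^0\,\mathbb E\big[X_j^T(y-\hat\mu)\big]+2\,\mathbb E\lambda_f(w).\tag{6}
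$$

*Proof.* See the Appendix.

The proof combines the lemma of Stein (1981) with an integration by parts in the global scale. It is related in spirit to the formula of Verdú (2010) for mismatched estimation. The identity lets us avoid computing the error at the $p-s$ inactive coordinates, which depend on each other through the design. Their total error is fixed by the score equation of the global scale.

## 4 Model Efficiency

Let $a=\min_{j\in S}\sqrt n|\beta_j^0|/\sigma$. The sample size, design, signal, depth and shapes may all vary with $p$. For fixed constants $\kappa,\alpha\in(0,1)$, $C_*>0$ and $0<c_-\le c_+$, we assume the following.

- **(A1):** $\|X_j\|^2\le n$ for all $j$, and $\lambda_{\min}(X_T^TX_T)\ge n\kappa^2$ whenever $|T|\le m$, for some integer $m\succ s(\log p)^3$.
- **(A2):** $1\le s\le p^{1-\alpha}$.
- **(A3):** $\delta:=\sqrt{\log p}\,(\log\log p)/a\to0$, and $\max_j\sqrt n|\beta^0_j|/\sigma\le p^{C_*}$.
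- **(A4):** $c_k\in[c_-,c_+]$ for all $k$, and $2\le N\le p^{C_*}$.
- **(A5):** $c_*\le1$ or $\theta_0\le1-\alpha$.

Condition (A1) requires neither near-orthogonality nor an upper bound on sparse eigenvalues. The separation in (A3) cannot be weakened much: even for orthogonal designs, the oracle risk is not uniformly attainable when $a\le(1-\alpha)\sqrt{2\log(p/s)}$ (see Ndaoud, 2020, Section 1). By Proposition 1, (A5) holds for arbitrary shapes once $N\ge C\log p$ with $C$ large enough.

**Theorem 1.** *Assume (A1)–(A5), and put $\Theta=\theta_0+\sum_{j\in S}\theta_j$. Then*
$$
R=s+2\Theta\big\{1+O(L^{-1/2})\big\}+O(s\delta).\tag{7}
$$
*Moreover, $\sigma^{-2}\mathbb E\|\hat\mu-Py\|^2=R-s+O(s\delta)$.*

*Proof.* See the Appendix.

The design does not enter $\Theta$. Proposition 1 now gives the first critical depth.

**Corollary 1.** *Under (A1)–(A5), $R/s\to1$ if and only if $N\succ\log p$. Furthermore,*
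$$
R=\begin{cases}
s+2c_*(s+1)+o(s), & N\prec\log p,\\[4pt]
s+\{2+o(1)\}(s+1)\sqrt{2\log(p/s)/v_N}+O(s\delta), & N\succ\log p.
\end{cases}
$$

An efficient posterior mean does not guarantee correct standard errors. We compare the posterior covariance with the oracle covariance in the trace norm $\|\cdot\|_*$, for which $\|P\|_*=s$.

**Theorem 2.** *Assume (A1)–(A5), and consider the property*
$$
\mathbb E\,\big\|\sigma^{-2}\operatorname{Cov}(X\beta\mid y)-P\big\|_*=o(s).\tag{8}
$$

1. *If $N\succ(\log p)^3$ and $a\succ(\log p)^2$, then (8) holds.*
2. *If $X^TX=nI_p$ and (8) holds, then $N\succ(\log p)^3$.*

*Proof.* See the Appendix.

Under the conditions of part 1, the two theorems give $\mathbb E\|X(\beta-\beta^0)\|^2=\{2+o(1)\}s\sigma^2$ for a posterior draw $\beta$. This is the value for the oracle posterior $\mathcal N(Py,\sigma^2P)$, so the posterior contracts at the oracle rate with no logarithmic factor. The choice $N=\lceil(\log p)^4\rceil$ meets both depth conditions and uses nothing about $s$, $\beta^0$ or $X$.

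## 5 Examples

### Example 1 (iterated horseshoe)

Let $N=2K$ and $c_k=1/2$, so that each local scale is a product of $K$ half-Cauchy variables. Then (A5) always holds, and $\Lambda(\theta)=-K\log\cos\pi\theta$. If $u\in(0,\pi/2)$ solves $u\tan u+\log\cos u=K^{-1}\log(p/s)$, Theorem 1 becomes
$$
R=s+\frac2\pi\Big\{u+\sum_{j\in S}\arctan\Big(\tan u+\frac{\ell_j}{\pi K}\Big)\Big\}+o(s).\tag{9}
$$
Table 1 evaluates this formula when $s\to\infty$ and $\max_j\ell_j\prec\log p$.

**Table 1.** Limiting risk relative to the oracle.

| $\lim K/\log(p/s)$ | 0 | 0.1 | 1 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $\lim R/s$ | 2 | 1.92 | 1.65 | 1.27 | 1.09 | 1 |

### Example 2 (correlated covariates)

Let the rows of $X$ be independent centred Gaussian vectors whose covariance has unit diagonal and eigenvalues bounded away from zero. If $n\succ s(\log p)^4$, then the standardized design satisfies (A1) with probability tending to one (Raskutti et al., 2010). This includes the independent, autoregressive and equicorrelated structures used by Alhamzawi and Mohammad (2022). All three have the same leading risk (7).

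## 6 Concluding Remarks

In this paper, we have found the risk of the NCG posterior mean as a function of depth. Well below depth $\log p$, only the smallest even shape matters to first order. Well above it, the posterior mean is as good as the oracle, and well above depth $(\log p)^3$ so is the posterior covariance. The results assume a known error variance, separated signals and shapes that are not estimated. Weak signals, shallow priors that violate (A5), and shapes fitted by the EM algorithm are not covered.

## 7 Appendix

We replace $y$, $X$ and $\beta$ by $y/\sigma$, $X/\sqrt n$ and $\sqrt n\beta/\sigma$. Thus $\sigma=1$, $\|X_j\|\le1$ and $a=\min_S|\beta_j^0|$. The constants $c,C>0$ may change from line to line, and $p$ is sufficiently large. We write
$$
\epsilon=y-X\beta^0,\qquad h=\beta-\beta^0,\qquad r=y-X\beta=\epsilon-Xh,\qquad \gamma=\beta_{S^c},
$$
where subvectors are extended by zeros when needed.

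Let $Y=W+\log\xi^2$, where $W\sim f$ and $\xi\sim\mathcal N(0,1)$ are independent. Denote its density by $g$ and its survival function by $\bar G$. Put $\lambda_g=-g'/g$ and $\lambda_G=g/\bar G$. Given $w$, the coefficients are a priori independent, and $w+\log\beta_j^2$ has the law of $Y$. Their common density $\pi_w$ therefore satisfies
$$
\pi_w(b)=\frac{g(w+\log b^2)}{|b|},\qquad -\frac{b\,\pi_w'(b)}{\pi_w(b)}=1+2\lambda_g(w+\log b^2).\tag{10}
$$
As a normal scale mixture, $\pi_w$ decreases in $|b|$. We write $\Pi_w$ for products of this law.

Log-gamma densities are log-concave, so $f$ and $g$ are log-concave. If $k$ is an even index with $c_k=c_*$, then $\log(G_1/G_k)$ has density proportional to $e^{c_1x}(1+e^x)^{-c_1-c_*}$. Its negative logarithmic derivative lies in $(-c_1,c_*)$, and convolution averages this derivative. Also $\lambda_G(x)=\mathbb E\{\lambda_g(Y)\mid Y>x\}$. Hence $\lambda_f$, $\lambda_g$ and $\lambda_G$ are nondecreasing with values in $[-c_1,c_*]$.

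Finally, let $\mathbb Q$ be the law under which the parameters follow the prior $\Pi$ and $y$ is drawn given $\beta$. Under $\mathbb Q$, the residual $r$ is standard normal and independent of the parameters. The two laws have the same posterior, so
$$
\frac{d\mathbb P}{d\mathbb Q}=\frac1{Z(y)},\qquad Z(y)=\int e^{\epsilon^TXh-\|Xh\|^2/2}\,d\Pi .
$$

### Proof of Proposition 1

Since $\psi'(x)\asymp x^{-2}$ on $(0,2c_+]$, we have $\Lambda''(\theta)\asymp N+\sum_{k\text{ even}}(c_k-\theta)^{-2}$. The right side increases in $\theta$. Integration gives
$$
\begin{gathered}
\Lambda'(\theta)\asymp\theta\Big\{N+\sum_{k\text{ even}}\frac1{c_k-\theta}\Big\},\qquad \Lambda'(\theta)\lesssim\theta\Lambda''(\theta),\\
\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta u\Lambda''(u)\,du\asymp\theta\Lambda'(\theta).
\end{gathered}\tag{11}
$$
Put $w_*=\Lambda'(\theta_0)$, so that $\theta_0w_*\asymp L$. If $\theta_0\le c_-/2$, then $N\theta_0^2\asymp L$. Otherwise $\theta_0\asymp1$ and $N\lesssim L$. This proves part 1 for $\theta_0$.

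Let $\vartheta$ be the inverse function of $\Lambda'$. By (11), $\vartheta'(x)\lesssim\vartheta(x)/x$. Hence, for each fixed $K>1$ and uniformly on $I_K=[w_*/K,Kw_*]$,
$$
\vartheta(x)\asymp\theta_0,\qquad \vartheta'(x)=\frac1{\Lambda''(\vartheta(x))}\lesssim\frac{\theta_0^2}{L}.\tag{12}
$$
Now $\theta_j=\vartheta(w_*+\ell_j)$ and $\ell_j\lesssim L\lesssim w_*$. Thus $0\le\theta_j-\theta_0\lesssim\theta_0^2$, which completes part 1.

By (11), $L\lesssim N/(c_*-\theta_0)$, which gives part 2 for $N\prec L$. If $N\succ L$, then $\theta_0\to0$ and $\Lambda''\sim v_N$ on $[0,\theta_0]$, so $v_N\theta_0^2/2\sim\log(p/s)$.

For part 3, write (5) as $\int_0^{\theta_0}u\Lambda''(u)du=\log(p/s)$ and $\int_{\theta_0}^{\theta_j}\Lambda''(u)du=\ell_j$. A new layer strictly increases $\Lambda''$, so it decreases first $\theta_0$ and then $\theta_j$. ∎

### Proof of Proposition 2

The prior density is bounded below on a ball centred at $\beta^0$. By symmetry of this ball, $Z$ is bounded below uniformly in $y$. Hence $r$ and $Xh$ have all moments under $\mathbb P$.

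The Jacobian of $\hat\mu$ is $\operatorname{Cov}(X\beta\mid y)$. Stein's lemma therefore gives
$$
\mathbb E[\epsilon^TXh]=\mathbb E\operatorname{tr}\operatorname{Cov}(X\beta\mid y)=\mathbb E\|Xh\|^2-R,
$$
that is, $R=-\mathbb E[r^TXh]$.

Write $\beta=e^{-w/2}\tilde\beta$, where $\tilde\beta$ is a priori independent of $w$. Given $(y,\tilde\beta)$, the density of $w$ is proportional to $f(w)e^{-\|r\|^2/2}$. It vanishes at $\pm\infty$, and its logarithmic derivative is $-\lambda_f(w)-r^TX\beta/2$. Thus $\mathbb E[r^TX\beta]=-2\mathbb E\lambda_f(w)$, and $R=\mathbb E[r^TX\beta^0]+2\mathbb E\lambda_f(w)$. ∎

### Three lemmas

From now on (A1)–(A5) are in force. Define $x_0$ by $\bar G(x_0)=s/p$.

**Lemma 1.** *For each fixed $K>1$ the following hold, with constants that may depend on $K$.*

1. *On $I_K$, each of $\lambda_f$, $\lambda_g$ and $\lambda_G$ equals $\vartheta+O(\theta_0/\sqrt L)$, and so is of order $\theta_0$.*
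2. *On $I_K$, both $f$ and $g$ are at least $p^{-C}$. Also $\theta_0|x_0-w_*|\lesssim\log L$.*
3. *For $x\le x_0$, $\mathbb E(e^{Y-x}\wedge1)\le(1+L)\bar G(x)$. There is $w_1=x_0+O(\log L)$ with $\mathbb E(e^{Y-w_1}\wedge1)\le2s/p$.*

*Proof.* Let $q$ be a log-concave density with mean $\mu$ and standard deviation $\varsigma$. It has mass at least $1/e$ on each side of $\mu$, and $1/8\le\varsigma q(\mu)\le1$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Bounding $\log q$ by its tangent at $\mu$ then gives $|(\log q)'(\mu)|\le e/\varsigma$.

Apply this to the density proportional to $e^{\theta x}f(x)$, which has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$. With (12), this proves part 1 for $\lambda_f$. The same tilt of $g$ changes the mean by $O(1)$ and increases the variance by $O(1)$, which proves it for $\lambda_g$. For $\lambda_G$, put $u=\sqrt L/\theta_0$ and $\lambda=\lambda_g(x+u)$. Then $\bar G(x)\ge g(x)(1-e^{-\lambda u})/\lambda$, so
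$$
\lambda_g(x)\le\lambda_G(x)\le\lambda/(1-e^{-\lambda u}).
$$
By (12), both bounds equal $\vartheta(x)+O(\theta_0/\sqrt L)$.

Tilting by $\theta_0$ and using (5) gives $f(w_*)\asymp g(w_*)\asymp s/(p\varsigma)$, where $\varsigma^2=\Lambda''(\theta_0)$. If $\theta_0\le c_-/2$, then $\theta_0^2\varsigma^2\asymp L$. Otherwise $1\lesssim\Lambda''(\theta_0)\lesssim\Lambda'(\theta_0)^2\asymp L^2$. In both cases $1\lesssim\theta_0\varsigma\lesssim L$, so $\log\bar G(w_*)=\log(s/p)+O(\log L)$. Part 2 now follows from part 1, because $\theta_0w_*\asymp L$ and $\theta_0\ge p^{-C}$.

For part 3, note that
$$
\mathbb E(e^{Y-x}\wedge1)=\int_0^\infty e^{-u}\bar G(x-u)\,du .
$$
We have $\lambda_G(x_0)\sim\theta_0$ and $\lambda_G\le c_*$. So (A5) gives $\lambda_G\le1$ on $(-\infty,x_0]$, and $\bar G(x-u)\le1\wedge e^u\bar G(x)$. The first claim follows because $\bar G(x)\ge1/p$. If $\theta_0\le1/4$, then $\lambda_G(x_0)\le1/2$ and $w_1=x_0$ works. Otherwise take $w_1=w_*$. Since $\theta_0\le1$,
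$$
\mathbb E(e^{Y-w_*}\wedge1)\le\mathbb Ee^{\theta_0(Y-w_*)}=\frac sp\,\mathbb E|\xi|^{2\theta_0}\le\frac sp. \qquad ∎
$$

The first part of the next lemma is the transfer principle of Oliveira (2013). The vectors in the second part play the role of the debiasing directions of Javanmard and Montanari (2014).

**Lemma 2.** *For every $v\in\mathbb R^p$,*
$$
\kappa\|v\|\le\|Xv\|+2\|v\|_1/\sqrt m.\tag{13}
$$
*For every unit vector $u$ there is $q_u$ with $\|q_u\|\le1$ and $X^Tq_u=\kappa u+e_u$, where $\|e_u\|_\infty\le2/\sqrt m$.*

*Proof.* Let $\tilde v$ be the average of $m$ independent vectors. Each has the single nonzero entry $\|v\|_1\operatorname{sign}(v_j)$, in a position $j$ chosen with probability $|v_j|/\|v\|_1$. Taking expectations in $\|X\tilde v\|^2\ge\kappa^2\|\tilde v\|^2$ gives $\|Xv\|^2+\|v\|_1^2/(m-1)\ge\kappa^2\|v\|^2$, and hence (13).

The right side of (13) is the support function of the compact convex set $\{X^Tq-e:\|q\|\le1,\ \|e\|_\infty\le2/\sqrt m\}$. This set therefore contains $\kappa u$. ∎

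Fix a large constant $K_0$, depending on $C_*$. Call an event *negligible* if its $\mathbb P$-probability is $O(p^{-K_0})$. Put $C_0=32(1+c_+)/\kappa^2$ and
$$
\begin{gathered}
\zeta=\sqrt{2(K_0+1)L},\qquad M=C_0\zeta,\qquad T=\{j\notin S:|\beta_j|>M\},\qquad k(w)=p\,\bar G(w+\log M^2),\\
w_0=x_0-\log M^2,\qquad t=\theta_0(w-w_0),\qquad \Delta=s(1+\theta_0\log L).
\end{gathered}
$$
Thus $k(w)$ is the prior mean number of coefficients exceeding $M$ in absolute value, and $k(w_0)=s$.

**Lemma 3.** *There is an event $\Omega$ with negligible complement on which*
$$
-C\log L\le t\le CL,\qquad |T|+\|h_S\|^2\lesssim sL,\qquad \|X^T\epsilon\|_\infty+\|X_S^Tr\|_\infty\lesssim\sqrt L .
$$
*Moreover, $\mathbb E\big[1_\Omega\{\|h_S\|^2+k(w)+s|t|\}\big]\lesssim\Delta$.*

*Proof. Step 1: the marginal likelihood.* Put $Z_0=\theta_0^{-1}f(w_0)\prod_{j\in S}\pi_{w_0}(\beta^0_j)$. Restrict the integral defining $Z$ to $w_1\le w\le w_1+1/\theta_0$ and $\|h\|_\infty\le1$. There $|t|\lesssim1+\theta_0\log L$, so (10) and Lemma 1 give
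$$
f(w)\prod_{j\in S}\pi_w(\beta_j)\ge e^{-C\Delta}\theta_0Z_0 .
$$
For each $w$, the remaining measure on $h$ is Lebesgue measure on $[-1,1]^S$ times the restriction of $\Pi_w$ to $[-1,1]^{S^c}$. It is a product of symmetric measures. By Lemma 1(3), its mass is at least $(1-2s/p)^p$, and after normalization it gives $\|Xh\|^2$ a mean of $O(s)$. Jensen's inequality yields $Z(y)\ge e^{-C\Delta}Z_0$ for every $y$. By Lemma 1(2) and (A3), $Z_0\ge p^{-Cs}$. Therefore
$$
\mathbb P\le e^{C\Delta}Z_0^{-1}\,\mathbb Q\le e^D\,\mathbb Q,\qquad D=CsL\ge K_0L.\tag{14}
$$
In particular, an event of $\mathbb Q$-probability $O(e^{-2D})$ is negligible.

*Step 2: the number of large coefficients.* The event $E=\{\|X^T\epsilon\|_\infty\le\zeta\}$ has negligible complement. Under $\mathbb Q$, condition on $(w,\beta_S,T)$ and choose $T'\subset T$ of size $|T|\wedge m$. The coefficients in $T'$ are independent, with densities at most $\lambda_G(w+\log M^2)/M\le c_+/M$. The vector $X_{T'}^T\epsilon$ equals $X_{T'}^TX_{T'}\beta_{T'}$ plus an independent term, and this matrix has determinant at least $\kappa^{2|T'|}$. Hence
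$$
\mathbb Q(E\mid w,\beta_S,T)\le\Big(\frac{2\zeta c_+}{\kappa^2M}\Big)^{|T'|}\le2^{-(|T|\wedge m)} .
$$
It follows that $\{|T|>3D\}$ is negligible. Since $|T|$ is binomial under $\mathbb Q$ given $w$, we also obtain
$$
\mathbb Q(E,\ |T|\le3D\mid w,\beta_S)\le\Big(1-\frac{k(w)}{2p}\Big)^{p-s}\le e^{-k(w)/3}.\tag{15}
$$
So $\{k(w)>6D\}$ is negligible. By Lemma 1, $k(w)\le6D$ implies $t\ge-C\log L$, and in that range $k(w)\ge se^{c|t|}$ for $t<0$.

*Step 3: a rough error bound.* Put $U=S\cup T$ and $B=U^c$. Given $w$ with $k(w)\le6D$, the sum $\sum_{j\notin S}(\beta_j^2/M^2\wedge1)$ has prior mean at most $6D(1+L)$, by Lemma 1(3). Chernoff's bound shows that $\|\beta_B\|^2\lesssim sL^3\prec m$ outside a negligible event.

Suppose that $|T|\le3D$. Choose $u$ from a fixed $1/2$-net of the unit sphere of $\mathbb R^U$, of size at most $5^{|U|}$, such that $u^Th_U\ge\|h_U\|/2$. Lemma 2 gives
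$$
q_u^T(\epsilon-r)=\kappa u^Th_U+e_u^Th_U+e_u^T\beta_B,\qquad |e_u^Th_U|\le2\sqrt{|U|/m}\,\|h_U\| .
$$
Since $|U|\prec m$,
$$
\frac\kappa4\|h_U\|\le\max_u|q_u^T\epsilon|+\max_u|q_u^Tr+e_u^T\beta_B|.\tag{16}
$$
Take the maxima over the nets for all sets of size at most $s+3D$, which contain $\exp\{O(sL^2)\}$ points in total.

Under $\mathbb P$, each $q_u^T\epsilon$ is centred normal with variance at most one. Under $\mathbb Q$, the signs of the coefficients are independent and uniform given their absolute values. So when $\|\beta_B\|^2\le m$, each $q_u^Tr+e_u^T\beta_B$ is conditionally sub-Gaussian with variance proxy $5$. Union bounds and (14) give $\|h_U\|^2\lesssim sL^2$ outside a negligible event. Consequently
$$
\Omega_1=E\cap\{|T|\le3D,\ k(w)\le6D,\ \|\gamma\|^2\le m\}
$$
has negligible complement.

*Step 4: a sharper bound.* The argument for (16) also applies with $S$ and $\gamma$ in place of $U$ and $\beta_B$, and then uses one net of at most $5^s$ points. Call the two maxima $A_1$ and $A_2$. For a small constant $\eta>0$,
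$$
2\eta\|h_S\|^2\le(A_1^2+A_2^2)/40 .
$$
The sub-Gaussian bounds give $\mathbb Ee^{A_1^2/40}\le e^{Cs}$ and $\mathbb E_{\mathbb Q}[e^{A_2^2/20}1\{\|\gamma\|^2\le m\}\mid w,\beta_S]\le e^{Cs}$. By (15) and the Cauchy–Schwarz inequality,
$$
\mathbb E_{\mathbb Q}\big[1_{\Omega_1}e^{A_2^2/40}\mid w,\beta_S\big]\le e^{Cs-k(w)/6}.
$$

Let $\varphi(t)=e^{C|t|}$ for $t<0$ and $\varphi(t)=e^{-ct}$ for $t\ge0$. For $t\ge-C\log L$, Lemma 1 and the monotonicity of $\lambda_f$ and $\lambda_g$ show that $f(w)/f(w_0)$ and $\pi_w(\beta_j^0)/\pi_{w_0}(\beta_j^0)$ are at most $\varphi(t)$. For $|b|\ge|\beta_j^0|/2$ we have $\pi_w(b)\le C\pi_w(\beta_j^0)$, and otherwise $|b-\beta_j^0|\ge a/2$. Since $\pi_{w_0}(\beta^0_j)\ge p^{-C}$ and $a^2\succ L$,
$$
\frac1{\pi_{w_0}(\beta_j^0)}\int e^{-\eta(b-\beta_j^0)^2}\pi_w(b)\,db\le C\varphi(t)+e^{-\eta a^2/8}.
$$

Put $\Xi=\|h_S\|^2+k(w)+s(|t|\wedge a^2)$. We use the first inequality in (14), together with $\eta\|h_S\|^2-A_1^2/40\le A_2^2/40-\eta\|h_S\|^2$. For a sufficiently small constant $c'>0$, this gives
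$$
\mathbb E\big[1_{\Omega_1}e^{c'\Xi-A_1^2/40}\big]\le e^{C\Delta}\int_{-C\log L}^\infty\varphi(t)\big\{C\varphi(t)+e^{-\eta a^2/8}\big\}^se^{c's(|t|\wedge a^2)-k(w)/12}\,dt .
$$
The integrand is at most $e^{Cs-c|t|}$. For $t<0$ this follows from $k(w)\ge se^{c|t|}$, and for $t\ge0$ from the choice of $c'$. Another application of Cauchy–Schwarz yields
$$
\mathbb E\big[1_{\Omega_1}e^{c'\Xi/2}\big]\le e^{C\Delta}.\tag{17}
$$
Thus $\mathbb E[1_{\Omega_1}\Xi]\lesssim\Delta$, and $\Xi\lesssim\Delta+L$ outside a negligible event. As $a^2\succ L$, the last bound implies $|t|\lesssim L$ and $\|h_S\|^2\lesssim sL$.

*Step 5: the residual.* Fix $j\in S$. The quantity $v=\beta_j+X_j^Tr/\|X_j\|^2$ depends only on $(y,\beta_{-j})$. Given $(y,w,\beta_{-j})$, the density of $\beta_j$ is proportional to $\exp\{-\|X_j\|^2(b-v)^2/2\}\pi_w(b)$.

If $|v|\le p^C$ and $-C\log L\le t\le CL$, its normalizing constant is at least $e^{-1/2}\pi_w(|v|+1)\ge p^{-C'}$. The conditional probability that $|X_j^Tr|>x$ is then at most $p^{C'}e^{-x^2/2}$. By (14), the event $\|X^Tr\|_\infty>p$ is negligible. With Step 4, the bound $|v|\le p^C$ therefore holds for all $j\in S$ outside a negligible event. Take $x=C\sqrt L$ and sum over $j$. The event $\Omega$ is the intersection of $\Omega_1$ with the events obtained in Steps 4 and 5. ∎

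By (14), the fourth moments of $X_j^Tr$ and $\|Xh\|$ are $O(p^2)$. For the latter, project $\epsilon-r$ onto the column space of $X$. Hence negligible events contribute $O(p^{C-K_0/2})$ to the expectations below, with $C$ independent of $K_0$. For large $K_0$ this is smaller than every displayed error, and we omit it.

### Proof of Theorem 1

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[3/4,5/4]$ and zero outside $[1/2,3/2]$. For $j\in S$ put $\chi_j=\chi(\beta_j/\beta_j^0)$, $\lambda_j=\lambda_g(w+\log\beta_j^2)$ and
$$
\rho_j=(1-\chi_j)X_j^Tr+\chi_j\frac{1+2\lambda_j}{\beta_j}-\frac{\chi'(\beta_j/\beta_j^0)}{\beta_j^0}.
$$
By (10), the derivative of the log posterior density in $\beta_j$ is $X_j^Tr-(1+2\lambda_j)/\beta_j$. For any affine function $\Phi$ of $r$, integration by parts against $\chi_j\Phi$ gives
$$
\mathbb E[X_j^Tr\,\Phi\mid y]=\mathbb E\big[\rho_j\Phi-\chi_j\,\partial\Phi/\partial\beta_j\mid y\big].\tag{18}
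$$
With $\Phi=1$, Proposition 2 becomes $R=\sum_{j\in S}\mathbb E[\beta_j^0\rho_j]+2\mathbb E\lambda_f(w)$.

Let $\mathcal M_j=\{|h_j|>|\beta_j^0|/4\}$. Outside $\mathcal M_j$ we have $\beta_j^0\rho_j=1+2\lambda_j+O(|h_j|/a)$. On $\mathcal M_j\cap\Omega$, both $|\beta_j^0\rho_j|$ and $|1+2\lambda_j|$ are at most $C\sqrt L|\beta_j^0|\lesssim\sqrt L\,h_j^2/a$. Lemma 3 therefore gives
$$
R=s+2\,\mathbb E\Big[\lambda_f(w)+\sum_{j\in S}\lambda_j\Big]+O(\sqrt L\,\Delta/a).
$$
Since $|\rho_j|\le C/a+1_{\mathcal M_j}|X_j^Tr|$, it also gives
$$
\sum_{j\in S}\mathbb P(\mathcal M_j)\lesssim\frac{\Delta}{a^2},\qquad \mathbb E\|\rho\|^2\lesssim\frac{L\Delta}{a^2}\lesssim s\delta^2.\tag{19}
$$

On $\Omega\setminus\mathcal M_j$, the point $w+\log\beta_j^2$ lies in $I_K$ for a fixed $K$. Its distance from $w_*+\ell_j$ is $O\{(\log L+|t|)/\theta_0\}$. By Lemma 1 and (12),
$$
\lambda_j=\theta_j+O\Big(\frac{\theta_0}{\sqrt L}+\frac{\theta_0(\log L+|t|)}{L}\Big).
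$$
The same bound holds on $\Omega$ for $\lambda_f(w)-\theta_0$. Now $\mathbb E[1_\Omega|t|]\lesssim\log L$ and $\Theta\asymp s\theta_0$, so
$$
\mathbb E\Big[\lambda_f(w)+\sum_{j\in S}\lambda_j\Big]=\Theta\{1+O(L^{-1/2})\}+O(\Delta/a^2).\tag{20}
$$
This proves (7), because $\sqrt L\Delta/a\lesssim s\delta$.

Finally, put $d=\hat\mu-Py$ and $\Sigma=X_S^TX_S$. By (18),
$$
Pd=-P\,\mathbb E(r\mid y)=-X_S\Sigma^{-1}\mathbb E(\rho\mid y).
$$
The operator norm of $X_S\Sigma^{-1}$ is at most $1/\kappa$, so (19) gives $\mathbb E\|Pd\|^2\lesssim s\delta^2$. Since $\hat\mu-X\beta^0=d+P\epsilon$, we conclude that $R=s+\mathbb E\|d\|^2+O(s\delta)$. ∎

### Proof of Theorem 2

*Step 1: reduction to the inactive coordinates.* Put $V=\operatorname{Cov}(X\beta\mid y)=\operatorname{Cov}(r\mid y)$. Apply (18) with $\Phi=P\{r-\mathbb E(r\mid y)\}$, whose derivative in $\beta_j$ is $-X_j$. This gives
$$
PVP-P=X_S\Sigma^{-1}\big\{\operatorname{Cov}(\rho,Pr\mid y)-\operatorname{diag}\big(1-\mathbb E(\chi_j\mid y)\big)X_S^T\big\}.
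$$
The trace norm of a cross-covariance matrix is at most the geometric mean of the two total variances. By (19), the number $x=\mathbb E\|PVP-P\|_*$ therefore satisfies $x\lesssim\delta\sqrt{s(s+x)}+\Delta/a^2$. Hence $x=o(s)$.

The same inequality controls the off-diagonal block $PV(I-P)$. It follows that (8) is equivalent to $V_0=o(s)$, where $V_0=\mathbb E\operatorname{tr}\{(I-P)V\}$. With $\tilde X=(I-P)X$, Stein's lemma gives
$$
V_0=\mathbb E[\epsilon^T\tilde X\gamma]=\mathbb E\|\tilde X\gamma\|^2-\mathbb E\|(I-P)d\|^2.\tag{21}
$$
By the proof of Theorem 1, the last expectation is $2\Theta+o(s)$.

Let $\mathcal W$ be the set of $w$ for which $-C\log L\le t\le CL$, as in Lemma 3. For $w\in\mathcal W$, Lemma 1 gives
$$
\Pi_w(|\beta_j|>L^{-1/2})=\bar G(w-\log L)\le L^Cs/p\le p^{-\alpha/2}.\tag{22}
$$

In Steps 2–4 we prove part 1. There $\theta_0L\to0$, $\Delta\asymp s$ and $\Theta=o(s)$.

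*Step 2: reduction to the small coefficients.* Put $F_j=M^{-1}|\beta_j|1\{|\beta_j|\le M\}$ and $F=\sum_{j\notin S}F_j$. Outside a negligible event, $\|\tilde X^T\epsilon\|_\infty\le\zeta$, and then
$$
\epsilon^T\tilde X\gamma\le\zeta MF+\zeta\|\gamma_T\|_1 .
$$
We can write $\tilde X\gamma=Xv$ with $v_{S^c}=\gamma$. On $\Omega$ we have $|S\cup T|\prec m$, so (13) gives
$$
\|\gamma_T\|\le\frac2\kappa\Big(\|\tilde X\gamma\|+\frac{2MF}{\sqrt m}\Big).
$$
If the first term in the parentheses is the larger, then $\zeta\|\gamma_T\|_1\le\|\gamma_T\|^2/C_0\le\|\tilde X\gamma\|^2/2$. Otherwise $\zeta\|\gamma_T\|_1\le\zeta\sqrt m\|\gamma_T\|\lesssim LF$. Substituting into (21) and absorbing $V_0/2$, we obtain
$$
V_0\lesssim L\,\mathbb E[1_\Omega F]+o(s).\tag{23}
$$

*Step 3: comparison with a symmetric posterior.* Put $\hat h=\Sigma^{-1}X_S^T\epsilon$, $J=\Sigma^{-1}X_S^TX$ and $\omega(w)=f(w)\prod_{j\in S}\pi_w(\beta_j^0)$. After integrating out $\beta_S$, the posterior of $(w,\gamma)$ is proportional to
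$$
\exp\{\epsilon^T\tilde X\gamma-\|\tilde X\gamma\|^2/2+H\}\ \omega(w)\,dw\,\Pi_w(d\gamma),\qquad e^H=\mathbb E_\Upsilon\prod_{j\in S}\frac{\pi_w(\beta_j^0+\Upsilon_j)}{\pi_w(\beta_j^0)},
$$
where $\Upsilon\sim\mathcal N(\hat h-J\gamma,\Sigma^{-1})$. By (10), each ratio is at least $e^{-C|\Upsilon_j|/a}$. Jensen's inequality gives, for all $w$,
$$
H\ge-\eta_1\big(s+\|\hat h\|^2+\|J\gamma\|^2\big),\qquad \eta_1=C/a .
$$

For an upper bound, let $w\in\mathcal W$, so that $\pi_w(\beta_j^0)\ge p^{-C}$. We claim that for all real $x$,
$$
\mathbb E_\xi\,\frac{\pi_w(\beta_j^0+x+\xi/\sqrt s)}{\pi_w(\beta_j^0)}\le e^{C(1+x^2)/a}.
$$
If $|x|>a/4$, the left side is at most $\sqrt s\,p^C$, which suffices since $a\ge L$. If $|x|\le a/4$, the ratio is at most $e^{C(|x|+|\xi|)/a}$ when $|\xi|/\sqrt s\le a/4$. The remaining values of $\xi$ contribute at most $\sqrt s\,p^Ce^{-a^2/32}\le1/a$. This proves the claim.

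Since $s^{-1}I\preceq\Sigma^{-1}\preceq\kappa^{-2}I$, we may split off an independent $\mathcal N(0,s^{-1}I)$ component from $\Upsilon$. The claim and a Gaussian integral then give $H\lesssim(s+\|\hat h\|^2+\|J\gamma\|^2)/a$.

Let $\mathbb P'$ be the law of $(y,w,\gamma)$ obtained by replacing $H$ with $-\eta_1\|J\gamma\|^2$ in the posterior, keeping the true law of $y$. The two bounds on $H$ show that the density of $(y,w,\gamma)$ under $\mathbb P$ relative to $\mathbb P'$ satisfies
$$
\frac{d\mathbb P}{d\mathbb P'}\le e^{CsL/a}\quad\text{on}\quad\{w\in\mathcal W,\ \|\hat h\|^2+\|J\gamma\|^2\le CsL\}.\tag{24}
$$
This event contains $\Omega$, because $J\gamma=\hat h-\Sigma^{-1}X_S^Tr-h_S$.

*Step 4: the averaged posterior is dominated by the prior.* Let $Z'(\epsilon)$ be the normalizing constant of the modified posterior. It is the Laplace transform of a symmetric measure, so $1/Z'$ is even, bounded and log-concave. Averaging over $\epsilon$ shows that the law of $(w,\gamma)$ under $\mathbb P'$ is $\Psi(\gamma)\,\omega(w)dw\,\Pi_w(d\gamma)$, where
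$$
\Psi(\gamma)=e^{-\eta_1\|J\gamma\|^2-\|\tilde X\gamma\|^2/2}\,\mathbb E\frac{e^{\epsilon^T\tilde X\gamma}}{Z'(\epsilon)}=e^{-\eta_1\|J\gamma\|^2}\,\mathbb E\frac1{Z'(\epsilon+\tilde X\gamma)} .
$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). The second expression therefore shows that $\Psi$ is even and log-concave. The first shows that $\Psi(\gamma)e^{\|X\gamma\|^2}$ is log-convex, since $\|J\gamma\|\le\|X\gamma\|/\kappa$ and $\eta_1\to0$.

For $I\subset S^c$, let $\Psi_I(b)$ be the integral of $\Psi$ under $\Pi_w$ over the coordinates outside $I$, with $\gamma_I=b$. This function is even, and
$$
e^{-\|X_Ib\|^2}\Psi_I(0)\le\Psi_I(b)\le\Psi_I(0).
$$
For the upper bound, condition on the local variances. The integrating law is then centred Gaussian, so the integral is even and log-concave in $b$, and is largest at zero. For the lower bound, integrate the inequality $\Psi(\gamma+b)+\Psi(\gamma-b)\ge2e^{-\|Xb\|^2}\Psi(\gamma)$, which follows from log-convexity.

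Let $w\in\mathcal W$. Restricting the lower bound to $\|b\|_\infty\le1$ and using (22) and Jensen's inequality, we get $\int\Psi\,d\Pi_w\ge(2e)^{-|I|}\Psi_I(0)$. Hence, under $\mathbb P'$ and given $w$, the vector $\gamma_I$ has density at most $(2e)^{|I|}$ relative to its prior. Expanding the product in $e^F\le\prod_j(1+2F_j)$ gives
$$
\mathbb E'[e^F\mid w]\le\exp\Big(4ep\int F_j\,d\Pi_w\Big).
$$
Put $x=w+\log M^2$. By log-concavity and $\lambda_g(x)\le1/4$,
$$
\int F_j\,d\Pi_w=\int_0^\infty e^{-u/2}g(x-u)\,du\le4g(x)\lesssim\frac{\theta_0k(w)}p .
$$
Together with (24), this gives $\mathbb E[1_\Omega e^{F-C\theta_0k(w)}]\le e^{CsL/a}$. Jensen's inequality, applied conditionally on $\Omega$, and Lemma 3 yield $\mathbb E[1_\Omega F]\lesssim s\theta_0+sL/a$. By (23),
$$
V_0\lesssim s\theta_0L+sL^2/a+o(s)=o(s),
$$
which proves part 1.

*Step 5: necessity.* Let $X^TX=I$ and put $\epsilon_j=X_j^T\epsilon$. For $j\notin S$, the mean $\mathbb E(\beta_j\mid y,w)$ equals $\epsilon_j$ times a factor in $[0,1]$. Hence (21) gives
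$$
V_0=\sum_{j\notin S}\mathbb E[\epsilon_j\beta_j]\ge\mathbb E\|(I-P)d\|^2=2\Theta+o(s).
$$
So (8) forces $\theta_0\to0$. If $N\succ L^3$ fails, then $\theta_0\ge c/L$ along a subsequence, on which we now work.

Define $\lambda_j=\lambda_g(w+\log\beta_j^2)$ for all $j$. Given $\beta$, the density of $w$ is proportional to $f(w)\prod_jg(w+\log\beta_j^2)$. Thus $\mathbb E[\lambda_f(w)+\sum_{j=1}^p\lambda_j]=0$. By (20) and $\Delta/a^2=o(s/L)$,
$$
-\sum_{j\notin S}\mathbb E\lambda_j\gtrsim s\theta_0 .
$$

For $j\notin S$, the likelihood of $|\beta_j|$ is proportional to $\cosh(\epsilon_j\beta_j)e^{-\beta_j^2/2}$. Both $\cosh(\epsilon_j\beta_j)$ and $\lambda_j$ are nondecreasing in $|\beta_j|$, so $\mathbb E(\lambda_j\mid y,w)$ is smallest at $\epsilon_j=0$. For $w\in\mathcal W$, integration by parts gives
$$
-\mathbb E(\lambda_j\mid y,w)\le\frac{\int\frac12e^{u}e^{-e^u/2}g(w+u)\,du}{\int e^{-e^u/2}g(w+u)\,du}\lesssim g(w).
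$$
Here we used (22) for the denominator, and $g(w+u)\le g(w)e^{-\lambda_g(w)u}$ with $0\le\lambda_g(w)\le1/2$ for the numerator. Therefore
$$
p\,\mathbb E[1_{\mathcal W}(w)g(w)]\gtrsim s\theta_0.\tag{25}
$$

Let $\nu=\sqrt{\alpha L/8}$, and suppose that $w\in\mathcal W$ and $\nu\le\epsilon_j\le2\nu$. By (22),
$$
\int e^{b\epsilon_j-b^2/2}\pi_w(b)\,db\le C+e^{2\nu^2}p^{-\alpha/2}\lesssim1 .
$$
The numerator of the posterior mean is $2\int_0^\infty b\sinh(b\epsilon_j)e^{-b^2/2}\pi_w(b)\,db$. Restricting it to $[\epsilon_j,\epsilon_j+1]$ and using Lemma 1, we obtain
$$
\epsilon_j\,\mathbb E(\beta_j\mid y,w)\gtrsim\nu^2e^{\epsilon_j^2/2}\pi_w(3\nu)\gtrsim\nu\,e^{\epsilon_j^2/2}L^{-C\theta_0}g(w).
$$
The variables $e^{\epsilon_j^2/2}1\{\nu\le\epsilon_j\le2\nu\}$ are independent, are bounded by $p^{\alpha/4}$, and have mean $\nu/\sqrt{2\pi}$. By Chernoff's bound, their sum over $j\notin S$ is at least $cp\nu$ outside a negligible event. All terms $\epsilon_j\mathbb E(\beta_j\mid y,w)$ are nonnegative, so (25) gives
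$$
V_0\gtrsim s\,\theta_0L^{1-C\theta_0}.
$$
If $\theta_0\le1/\log L$, the right side is at least $cs\theta_0L\gtrsim s$. Otherwise it is at least $s\sqrt L/\log L$, because $\theta_0\to0$. Both cases contradict $V_0=o(s)$, which proves part 2. ∎
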